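# A SHORT CONVERGENCE PROOF FOR BILEVEL INCENTIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

BiGAP learns incentives for a questioner–solver game by seeking a zero of a mixed gradient operator. Its main theorem bounds the average squared operator residual by $\mathcal{O}(T^{-1})$ when the weak Minty constant $\kappa$ and the Lipschitz constant $L_H$ satisfy $\kappa L_H<1$. We give a short, self-contained proof with the same assumptions, algorithm, and parameters. Regularity of the operator follows from one application of the chain rule. Convergence follows by adding two identities whose cross terms cancel, with no use of Young's inequality and no square to complete. The argument lowers the constant from $128$ to $512/7$. For a different parameter choice, it also improves the factor $(1-\kappa L_H)^{-3}$ to $(1-\kappa L_H)^{-2}$.

## 1 INTRODUCTION

A language model can train on problems that another model generates, provided that both receive suitable rewards. Anonymous (2026) treats the choice of these rewards as a bilevel problem over a general-sum game and proposes the penalty method BiGAP. Theorem 4.1 of that work, which we call the source paper, shows that exact-oracle BiGAP converges throughout the range $\kappa L_H<1$. Its proof uses five preliminary lemmas to establish Lipschitz continuity and then constructs a decreasing energy.

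**From descent to cancellation.** With the prescribed parameters, BiGAP is the optimistic gradient method of Popov (1980) with two step sizes. The simplest earlier analysis of this recursion that we know to cover $\kappa L_H<1$ is due to Bi (2026), who found a decreasing energy by semidefinite programming. In both earlier proofs, a cross term survives and must be dominated using the slack $1-\eta L_H$, where $\eta$ is the step size. The source paper does this with two Young-type inequalities. Bi does it with a tuned update step and a squared remainder.

We weight the energy so that the cross term cancels. The energy may then increase, but the increase caused by each residual is more than repaid one step later, which is enough to sum the residuals. The only inequalities used in a step are the two hypotheses on the operator.

Our contributions are the following:

- **Convergence from two identities.** We prove the residual bound without a remainder term and without strict contraction (Lemma B.2).
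- **Regularity from the chain rule.** The losses and best-response values are smooth functions of a table confined to a compact box. This observation replaces the blockwise estimates (Lemma B.1).
- **Stronger bounds from the same proof.** We recover the original theorem with a smaller constant. The step $\eta=1/L_H$ also becomes admissible and saves a factor of order $(1-\kappa L_H)^{-1}$.

Appendix A compares the proofs in more detail, and Appendix B contains the argument.

## 2 THE BILEVEL INCENTIVE PROBLEM

This section recalls the setting of Anonymous (2026). The variable $z=(x,\phi,\psi)\in\mathbb{R}^{d_z}$ collects the incentive, questioner, and solver parameters. Unmarked norms are Euclidean.

### 2.1 Lower Level: Losses and Gibbs Policies

Prompts $s\in\mathcal U$, questions $q\in\mathcal Q$, and answers $a\in\mathcal A$ range over finite sets and have joint law $P(s,q,a)=\nu(s)\pi_\phi(q|s)\pi_\psi(a|q)$. The players' losses are

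$$
g_Q=\mathbb E_P\Big[\tau_Q\log\frac{\pi_\phi(q|s)}{\pi_Q^{\rm ref}(q|s)}-r_{x,Q}(s,q,a)\Big],\qquad
g_S=\mathbb E_P\Big[\tau_S\log\frac{\pi_\psi(a|q)}{\pi_S^{\rm ref}(a|q)}-r_{x,S}(s,q,a)\Big].\tag{1}
$$

Their best-response values are $g_Q^\star(x,\psi)=\min_\phi g_Q$ and $g_S^\star(x,\phi)=\min_\psi g_S$. With $d(q)=\sum_s\nu(s)\pi_\phi(q|s)$, define the conditional rewards

$$
U_Q(s,q)=\sum_a\pi_\psi(a|q)\,r_{x,Q}(s,q,a),\qquad
U_S(q,a)=\frac1{d(q)}\sum_s\nu(s)\pi_\phi(q|s)\,r_{x,S}(s,q,a).
$$

The Gibbs policy of player $i\in\{Q,S\}$ is the conditional law $\pi_i^\star\propto\pi_i^{\rm ref}e^{U_i/\tau_i}$.

### 2.2 Upper Level: The Penalized Operator

Let $f$ be the upper-level loss, and fix $\lambda>0$. The gaps $\delta_i=g_i-g_i^\star$ sum to the gap of Nikaidô & Isoda (1955). Set $\mathcal L_\lambda=f+\lambda(\delta_Q+\delta_S)$, $\mathcal L_{\lambda,i}=f+\lambda\delta_i$, and

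$$
\mathcal H_\lambda=\begin{bmatrix}\nabla_x\mathcal L_\lambda\\ \nabla_\phi\mathcal L_{\lambda,Q}\\ \nabla_\psi\mathcal L_{\lambda,S}\end{bmatrix}
=\nabla f+\lambda\begin{bmatrix}\nabla_x(g_Q+g_S-g_Q^\star-g_S^\star)\\ \nabla_\phi g_Q\\ \nabla_\psi g_S\end{bmatrix}.\tag{2}
$$

The hypotheses below are Assumptions D.2 and D.7 of the source paper.

**Assumption 2.1 (Regularity).**

1. The function $f$ is $C_f$-Lipschitz and has an $L_f$-Lipschitz gradient.
2. Each map $x\mapsto r_{x,i}(s,q,a)$ is bounded in absolute value by $B_r$, is $C_r$-Lipschitz, and has an $L_r$-Lipschitz gradient.
3. Each map $\phi\mapsto\pi_\phi(\cdot|s)$ is $C_\phi$-Lipschitz into $\ell^1$. Its entries have $L_\phi$-Lipschitz gradients and are at least $m_Q>0$. The same holds for $\pi_\psi(\cdot|q)$ with constants $C_\psi,L_\psi,m_S$.
4. The law $\nu$ and the reference policies are fixed and have full support, and $\tau_Q,\tau_S>0$.
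5. For every $x$ and every opponent parameter, some parameter of player $i$ realizes $\pi_i^\star$.

**Assumption 2.2 (Weak Minty condition).** For some $\kappa\ge0$ and some zero $z^\star$ of $\mathcal H_\lambda$,

$$\langle\mathcal H_\lambda(z),z-z^\star\rangle\ge-\kappa\|\mathcal H_\lambda(z)\|^2\qquad\text{for all }z.$$

## 3 CONVERGENCE GUARANTEES

### 3.1 The Exact-Oracle Iteration

Starting from $w_0=z_0$, exact-oracle BiGAP computes

$$
z_{t+1}=z_t-\eta\big[\mathcal H_\lambda(z_t)+\rho(z_t-w_t)\big],\qquad w_{t+1}=w_t+\beta(z_{t+1}-w_t).\tag{3}
$$

After $T$ steps it returns $z_{\hat t}$, where $\hat t$ minimizes $\|\mathcal H_\lambda(z_t)\|$ over $0\le t<T$.

### 3.2 From Summable Residuals to Equilibrium

**Stationarity.** Part (a) of the following result contains Theorem 4.1 of the source paper.

**Theorem 3.1 (Convergence of exact-oracle BiGAP).** *Under Assumptions 2.1 and 2.2, the operator $\mathcal H_\lambda$ is Lipschitz. Let $L_H>0$ be any Lipschitz constant for it, and suppose that $\kappa L_H<1$.*

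*(a) With*

$$\rho=\frac{2L_H}{1+\kappa L_H},\qquad\eta=\frac{1+\kappa L_H}{2L_H},\qquad\beta=\frac{(1-\kappa L_H)^2}{16(1+\kappa L_H)},$$

*the iterates satisfy, for every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\|\mathcal H_\lambda(z_t)\|^2\le\frac{512}{7}\cdot\frac{L_H^2\|z_0-z^\star\|^2}{(1-\kappa L_H)^3\,T}\le\frac{128L_H^2\|z_0-z^\star\|^2}{(1-\kappa L_H)^3\,T}.$$

*(b) With $\rho=L_H$, $\eta=1/L_H$, and $\beta=(1-\kappa L_H)/4$, the same average is at most*

$$\frac{8L_H^2\|z_0-z^\star\|^2}{(1-\kappa L_H)^2\,T}.$$

*In both cases, each of the three gradient blocks in (2) has norm at most $\|\mathcal H_\lambda(z_{\hat t})\|=\mathcal O(T^{-1/2})$ at the returned iterate.*

The proof needs no formula for $L_H$. The source paper supplies a particular formula, and Appendix C checks independently that it is an admissible choice.

**Equilibrium accuracy.** The Nash guarantee of the source paper follows by its original argument.

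**Corollary 3.2 (Approximate Nash equilibrium).** *Suppose also that, for some $\mu>0$, the inequalities $2\mu\delta_Q\le\|\nabla_\phi g_Q\|^2$ and $2\mu\delta_S\le\|\nabla_\psi g_S\|^2$ hold at $z_{\hat t}$. Then*

$$\delta_Q(z_{\hat t})+\delta_S(z_{\hat t})\le\frac{\big(C_f+\|\mathcal H_\lambda(z_{\hat t})\|\big)^2}{2\mu\lambda^2}.$$

## 4 CONCLUSION

The convergence theorem for BiGAP follows from the chain rule on a compact box and one cancellation. The same argument permits larger steps and improves the dependence on the weak Minty margin. Like the original theorem, it concerns exact oracles and fixed distributions, and it does not cover the sampled training procedure.

## A RELATED WORK

**Weak Minty problems.** Diakonikolas et al. (2021) introduced the weak Minty condition. In our normalization, Böhm (2022) and Gorbunov et al. (2023) prove convergence of optimistic methods for $\kappa L_H<1/2$. Alacaoglu et al. (2024) reach $\kappa L_H<1$ with an inner resolvent solver, and Pethick et al. (2025) remove the resulting logarithmic factor.

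**Optimistic gradient on the full range.** Bi (2026) proves convergence of the fixed-step recursion for $\kappa L_H<1$ and corrects a contrary claim in the conference version of Gorbunov et al. (2023). That result is stated for $\kappa<\eta<1/L_H$ and the update step

$$\beta\eta=(\eta-\kappa)\frac{1-\eta L_H}{1+\eta L_H},$$

which differs from the BiGAP choice. It takes Lipschitz continuity as a hypothesis. The table compares the three arguments for $\eta\rho=1$, writing $z^\star=0$ and $h_t=\eta\mathcal H_\lambda(z_t)$.

| | Anonymous (2026) | Bi (2026) | This paper |
|---|---|---|---|
| Term added to $\Vert w_t\Vert^2$ | $\Vert z_{t+1}-z_t\Vert^2$ | $\Vert h_t-h_{t-1}\Vert^2/(\eta L_H)$ | $(1-\beta)\Vert z_t-z_{t-1}\Vert^2$ |
| Cross terms | Cauchy–Schwarz and two Young-type bounds | Absorbed in a squared remainder | Cancel |
| Step size | $\eta L_H<1$ | $\eta L_H<1$ | $\eta L_H\le1$ |
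| Power of $(1-\kappa L_H)^{-1}$ attained | 3 | 3 | 2 |

**Borrowed ingredients.** Adding a squared step length to the squared distance from a solution is standard for optimistic methods (Popov, 1980; Malitsky & Tam, 2020), and the source paper does so too. We apply the two operator hypotheses at the same points as both earlier proofs. The Gibbs formula (4) is classical and also appears in the source paper. What we add to the convergence analysis is the weighting that cancels the cross term, together with the delayed summation.

## B PROOFS OF THE GUARANTEES

**Lemma B.1 (Regularity).** *Under Assumption 2.1, $\mathcal H_\lambda$ is bounded and Lipschitz, with constants $\mathcal O(1+\lambda)$.*

*Proof.* For probability vectors $p$ and $p^0>0$, and for $p^\star\propto p^0e^{U/\tau}$, substitution gives

$$\tau\,\mathrm{KL}(p\|p^0)-\langle p,U\rangle=\tau\,\mathrm{KL}(p\|p^\star)-\tau\log\textstyle\sum_jp^0_je^{U_j/\tau}.$$

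The right side is smallest at $p=p^\star$. Each loss in (1) is an average of such expressions, so realizability of the Gibbs policies yields

$$
\begin{aligned}
g_Q^\star&=-\tau_Q\sum_s\nu(s)\log\sum_q\pi_Q^{\rm ref}(q|s)\,e^{U_Q(s,q)/\tau_Q},\\
g_S^\star&=-\tau_S\sum_qd(q)\log\sum_a\pi_S^{\rm ref}(a|q)\,e^{U_S(q,a)/\tau_S}.
\end{aligned}\tag{4}
$$

Let $\theta(z)$ be the finite table of all values $r_{x,i}(s,q,a)$, $\pi_\phi(q|s)$, and $\pi_\psi(a|q)$. By assumption, its Jacobian $D\theta$ is bounded and Lipschitz. Its values lie in a compact box on which every probability coordinate is positive.

By (1) and (4), each of $g_Q,g_S,g_Q^\star,g_S^\star$ has the form $G\circ\theta$, with $G$ smooth on a neighborhood of this box. Its gradient $D\theta^\top(\nabla G\circ\theta)$ is a product of bounded Lipschitz maps and is therefore bounded and Lipschitz. So is $\nabla f$, and (2) gives the claim. □

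Differentiability also shows that best-response oracles evaluate (2) exactly. For a best response $\phi^{\rm br}$ at $(x,\psi)$, the nonnegative function $g_Q(\cdot,\phi^{\rm br},\psi)-g_Q^\star(\cdot,\psi)$ vanishes at $x$, so its gradient does too. The solver is treated in the same way.

**Lemma B.2 (Summable residuals).** *Let $\mathcal H_\lambda$ be a bounded, $L_H$-Lipschitz operator satisfying Assumption 2.2. Suppose that $\eta\rho=1$, $0<\eta\le1/L_H$, $0<\beta<1$, and*

$$\gamma\triangleq1-\frac\kappa\eta-2\beta+\frac{\beta^2}2>0.$$

*Then the iterates (3) satisfy*

$$\sum_{t=0}^\infty\|\mathcal H_\lambda(z_t)\|^2\le\frac{\|z_0-z^\star\|^2}{\beta\gamma\eta^2}.$$

*Proof.* Translate so that $z^\star=0$. Put $\alpha=1-\beta$, $h_t=\eta\mathcal H_\lambda(z_t)$, and $z_{-1}=0$, so that $h_{-1}=0$. The iteration reads $z_{t+1}=w_t-h_t$ and $w_{t+1}=w_t-\beta h_t$. Hence, for all $t\ge0$,

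$$w_t=z_t+\alpha h_{t-1},\qquad z_{t+1}-z_t=\alpha h_{t-1}-h_t.$$

Expanding squares gives

$$\|w_{t+1}\|^2-\|w_t\|^2=\beta^2\|h_t\|^2-2\beta\langle h_t,z_t\rangle-2\alpha\beta\langle h_t,h_{t-1}\rangle,\tag{5}$$

$$\|z_{t+1}-z_t\|^2-\|h_t-h_{t-1}\|^2=-\beta(1+\alpha)\|h_{t-1}\|^2+2\beta\langle h_t,h_{t-1}\rangle.\tag{6}$$

Add $\alpha$ times (6) to (5), so that the last terms cancel. The two hypotheses give $\|h_t-h_{t-1}\|\le\|z_t-z_{t-1}\|$ and $\langle h_t,z_t\rangle\ge-(\kappa/\eta)\|h_t\|^2$. Thus $E_t=\|w_t\|^2+\alpha\|z_t-z_{t-1}\|^2$ satisfies

$$E_{t+1}-E_t\le\beta(\beta+2\kappa/\eta)\|h_t\|^2-\beta\alpha(1+\alpha)\|h_{t-1}\|^2.$$

Since $\alpha(1+\alpha)-\beta-2\kappa/\eta=2\gamma$, summation yields

$$E_T+2\beta\gamma\sum_{t=0}^{T-1}\|h_t\|^2\le E_0+\beta\alpha(1+\alpha)\|h_{T-1}\|^2.\tag{7}$$

The right side is bounded in $T$, so the series converges and $h_T\to0$. Letting $T\to\infty$ in (7) now gives $2\beta\gamma\sum_t\|h_t\|^2\le E_0\le2\|z_0\|^2$. □

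**Proof of Theorem 3.1.** Lemma B.1 supplies boundedness and Lipschitz continuity. Both parameter choices satisfy $\eta\rho=1$, $\eta L_H\le1$, and $0<\beta<1$. Write $\varepsilon=1-\kappa L_H\in(0,1]$. In case (a),

$$\beta\eta=\frac{\varepsilon^2}{32L_H},\qquad\gamma\eta\ge\eta-\kappa-2\beta\eta=\frac{\varepsilon}{2L_H}-\frac{\varepsilon^2}{16L_H}\ge\frac{7\varepsilon}{16L_H}.$$

In case (b), $\beta=\varepsilon/4$ and $\gamma\ge\varepsilon/2$. Lemma B.2 gives both bounds. The last assertion holds because a minimum is at most an average and a block is no longer than the whole vector. □

**Proof of Corollary 3.2.** By (2), $\lambda(\nabla_\phi g_Q,\nabla_\psi g_S)$ consists of two blocks of $\mathcal H_\lambda-\nabla f$. Its norm is therefore at most $\|\mathcal H_\lambda\|+C_f$. Adding the two assumed inequalities gives the claim. □

The following remarks concern general operators and are not needed for Theorem 3.1.

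**Remark B.3 (Unbounded operators).** Lemma B.2 remains true without boundedness. For $t=T-1$, we have $w_T-(z_T-z_t)=z_t+\alpha h_t$. Cauchy–Schwarz, the bound $\|z_t\|\ge\|h_t\|$, and the weak Minty condition give

$$(1+\alpha^{-1})E_T\ge\|z_t+\alpha h_t\|^2\ge(1-2\alpha\kappa/\eta+\alpha^2)\|h_t\|^2=\big[\beta(1+\alpha)^2+2\alpha\gamma\big]\|h_t\|^2.$$

Hence $E_T$ is at least the last term of (7), and both can be dropped.

**Remark B.4 (Sharpness at $\eta=1/L_H$).** Take the operator to be $L_H$ times a planar rotation whose angle has cosine $-\kappa L_H$, and let $z_0\ne0$. For $\eta=1/L_H$, both inequalities used to derive (7) are equalities, so (7) is an equality. If $h_t\to0$, then $z_t$, $w_t$, and $E_t$ tend to zero. It follows that $2\beta\gamma\sum_{t<T}\|h_t\|^2\to E_0>0$. Thus $\gamma>0$ is also necessary for convergence on this class of operators.

## C THE EXPLICIT LIPSCHITZ CONSTANT

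This appendix verifies the value of $L_H$ given in the source paper. Let $e^{-M}$ be the smallest of $m_Q$, $m_S$, and all reference probabilities. Set

$$
\begin{aligned}
N&=|\mathcal Q|L_\phi+|\mathcal A|L_\psi+2C_\phi C_\psi, & L_0&=L_r+2C_r(C_\phi+C_\psi)+B_rN,\\
L_Q&=L_0+\tau_Q\big(M|\mathcal Q|L_\phi+C_\phi^2/m_Q\big), & L_S&=L_0+\tau_S\big(MN+C_\psi^2/m_S\big),\\
B_Q&=C_rC_\psi(1+B_r/\tau_Q), & B_S&=C_rC_\phi(1+2B_r/\tau_S),
\end{aligned}
$$

and let $A_i=L_r+C_r^2/\tau_i$.

**Lemma C.1.** *Under Assumption 2.1, a Lipschitz constant of $\mathcal H_\lambda$ is*

$$L_f+\lambda\sum_{i\in\{Q,S\}}\Big(L_i+\sqrt{A_i^2+B_i^2}\Big).$$

*Proof.* By (2), it suffices to show that $\nabla g_i$ is $L_i$-Lipschitz and that $\nabla_xg_i^\star$ is $\sqrt{A_i^2+B_i^2}$-Lipschitz. These maps are Lipschitz by the proof of Lemma B.1, so we may bound their derivatives almost everywhere along a line with unit direction $u=(u_x,u_\phi,u_\psi)$. A dot denotes this derivative. A prime denotes the derivative in another fixed unit direction, taken first.

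*Losses.* The product rule gives $\|\dot P\|_1,\|P'\|_1\le C_\phi+C_\psi$ and $\|\dot P'\|_1\le N$. The mixed derivative of $\sum Pr_{x,i}$ is therefore at most $L_0$ in absolute value.

For one conditional policy $p$, put $\ell=\log(p/p^{\rm ref})$ and $k=\sum p\ell$. Then $|\ell|\le M$, and

$$k'=\sum p'\ell,\qquad\dot k'=\sum\dot p'\ell+\sum p'\dot p/p.$$

For the questioner, $|\dot k'|\le M|\mathcal Q|L_\phi+C_\phi^2/m_Q$, and averaging against $\nu$ gives $L_Q$. For the solver,

$$|k|\le M,\qquad|k'|,|\dot k|\le MC_\psi,\qquad|\dot k'|\le M|\mathcal A|L_\psi+C_\psi^2/m_S.$$

The product rule bounds the mixed derivative of $\sum\nu\pi_\phi k$ by $MN+C_\psi^2/m_S$, which gives $L_S$.

*Best-response values.* Let $P_i^\star$ be $P$ with player $i$'s policy replaced by $\pi_i^\star$. By (4), $\nabla_xg_i^\star=-\sum P_i^\star\nabla_xr_{x,i}$. Its derivative along the line has norm at most

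$$L_r\|u_x\|+C_r\|\dot P_i^\star\|_1.\tag{8}$$

A Gibbs law satisfies $\dot p^\star=p^\star(\dot U-\mathbb E_{p^\star}\dot U)/\tau$. Mean absolute deviation is at most standard deviation, so $\|\dot p^\star\|_1\le\|\dot U\|_\infty/\tau$. Moreover,

$$\dot U_Q=\sum_a(\pi_\psi\dot r_{x,Q}+\dot\pi_\psi r_{x,Q}),\qquad d(q)\,\dot U_S=\sum_s\nu\big[\pi_\phi\dot r_{x,S}+\dot\pi_\phi(r_{x,S}-U_S)\big].$$

Since $|U_S|\le B_r$, it follows that

$$
\begin{aligned}
\|\dot P_Q^\star\|_1&\le C_\psi\|u_\psi\|+\big(C_r\|u_x\|+B_rC_\psi\|u_\psi\|\big)/\tau_Q,\\
\|\dot P_S^\star\|_1&\le C_\phi\|u_\phi\|+\big(C_r\|u_x\|+2B_rC_\phi\|u_\phi\|\big)/\tau_S.
\end{aligned}
$$

Thus (8) is at most $A_Q\|u_x\|+B_Q\|u_\psi\|$ for the questioner and $A_S\|u_x\|+B_S\|u_\phi\|$ for the solver. Cauchy–Schwarz and $\|u\|=1$ complete the proof. □
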